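# Wasserstein Stability of Darcy Optimal Control with Radon-Measure Tracking and Two-Sided Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of a Darcy optimal control problem depends on the Radon measure in its tracking term, in two and three dimensions. The source and both control bounds are assumed bounded, the desired state is Lipschitz, and the measures have equal mass, at most one, and lie in a fixed compact subset of the domain. We characterize, by an estimate for the Green function, the permeabilities for which the optimal control is Lipschitz in $L^2$ with respect to the quadratic Wasserstein distance for all such data. Hölder continuous and arbitrarily layered permeabilities qualify. A checkerboard with a cross point inside the observation region does not. The estimate holds although the adjoint state is not Lipschitz, because the control saturates where the observations concentrate. For the $q$-Wasserstein distances with $q<2$ we obtain moduli of continuity that are sharp for the Laplacian. As an application, a planar interior penalty discretization with full elliptic regularity retains first order when the measure is replaced by one point per cell.

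## 1. Introduction

Pressure targets in subsurface flow are attached to wells, fractures and regions whose positions are known only approximately. Computation changes them further: a borehole becomes a line, a small region becomes a point, and a fracture is shifted to suit a mesh. Jeong and Lee [12], following [4], describe all these observation sets by one Radon measure, and they analyze a discontinuous Galerkin method with the measure held fixed. In their formulation, each of the changes above is a transport of the measure. We ask how far the optimal control moves when the measure is transported.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $D\subset\Omega$ be compact. For a finite nonnegative measure $\nu$ on $D$, let $(\bar p_\nu,\bar\gamma_\nu)$ minimize

$$\frac12\int_D|p-p_d|^2\,d\nu+\frac\beta2\int_\Omega|\gamma|^2\,dx\tag{1.1}$$

subject to

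$$\mathcal Lp:=-\nabla\cdot(\mathbf K\nabla p)=f+\gamma\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega,\qquad \gamma_-\le\gamma\le\gamma_+ .\tag{1.2}$$

The permeability $\mathbf K$ is measurable and symmetric, with eigenvalues in $[k_0,k_1]\subset(0,\infty)$. We call the data *admissible* if

$$\beta>0,\qquad f,\gamma_\pm\in L^\infty(\Omega),\qquad\gamma_-\le\gamma_+,\qquad p_d\text{ is Lipschitz on }D .$$

There is an evident obstacle to Lipschitz dependence on $\nu$. The adjoint state of one observation point is a multiple of a Green function. Even for the Laplacian, moving the pole by $s$ changes this function in $L^2$ by about $s^{1/2}$ if $d=3$, and by about $s|\log s|^{1/2}$ if $d=2$. We show that two-sided control bounds remove this loss, uniformly over all measures.

There are three contributions, all for admissible data and measures of equal mass at most one. First, the estimate

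$$\|\bar\gamma_\nu-\bar\gamma_{\nu'}\|_{L^2(\Omega)}\le C\,W_2(\nu,\nu')\tag{1.3}$$

holds for all such data if and only if the Green function satisfies condition (G) of Section 2.4. It is enough to test (1.3) on a single well of variable weight. Second, under (G), the modulus of continuity in $W_q$, $1\le q\le2$, is at most $W_q^{3q/(2q+2)}$ if $d=3$ and $W_q|\log W_q|^{1/q-1/2}$ if $d=2$, for small $W_q$. Both are attained for the Laplacian, and (1.3) fails if one control bound is removed. Third, in the planar setting of [12], the discrete control computed from a displaced measure $\nu_h$ has error $O(h+W_2(\nu,\nu_h))$. Under our stronger assumptions on the data, this removes both the factor $h^{-\epsilon}$ and the requirement that $\nu$ avoid the mesh skeleton.

Point tracking at fixed locations is analyzed in [2, 5]. Behringer, Meidner and Vexler [2] observed that a control bound is active near each point with nonzero mismatch, and this is our starting point. Their neighborhoods depend on a fixed finite configuration. Here the weights may be arbitrarily small, points may merge, and the mismatch may change sign on the support. The closest result we know on moving the observation set is due to Brett, Dedner and Elliott [6, Theorem 5.5]. There a perturbation of size $\sigma^2$ of a $C^2$ hypersurface contributes $O(\sigma)$ to the control error. Without control bounds, (1.1) is a kernel ridge regression. Wasserstein stability for such problems is proved in [9], where the Lipschitz bound uses a Lipschitz feature map, which is what fails here.

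Our estimates are also related to Loeper's inequality [15], which controls Newtonian fields by $W_2$ when the measures have bounded densities. In our setting, a truncation of the potential takes the place of the density bound. It is classical that truncation improves solutions with measure data [3], and that measures with bounded potential satisfy trace inequalities [16]. Lemma 3.2 adapts the second idea to the set where an unbounded potential is small.

Section 2 collects Green function estimates and optimality conditions. Section 3 proves the stability estimate, its converse and the discrete estimate. Section 4 gives analytical examples, including a whole-space inequality with an explicit constant. Section 5 concludes.

## 2. Well-posedness and Regularity Results

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Constants $C,c>0$ may depend on $\Omega$, $D$, $k_0$, $k_1$, the data, and the constants in the stated hypotheses. They never depend on the measures or on the mesh size. We set $\rho_0:=\frac14\operatorname{dist}(D,\partial\Omega)$.

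### 2.1. Radon Measures

Let $\mathcal M$ be the set of nonnegative Radon measures on $D$ of mass at most one. This is only a normalization, since dividing $\nu$ and $\beta$ by the same number does not change the minimizer. For $\nu,\nu'$ of equal mass,

$$W_q(\nu,\nu')^q:=\min_\pi\int|y-y'|^q\,d\pi(y,y'),$$

where $\pi$ ranges over the nonnegative measures with marginals $\nu$ and $\nu'$.

### 2.2. The Green Function

Define

$$\Gamma(\rho):=\begin{cases}\log(3+1/\rho),&d=2,\\ 1/\rho,&d=3,\end{cases}\qquad\psi(\rho):=\rho^{-d/2}\,\Gamma(\rho)^{1/2},$$

with $\Gamma(0)=\infty$. Both functions decrease, and for $a\ge1$,

$$\Gamma(\rho/a)\le a\Gamma(\rho),\quad\rho^{2-d}\le\Gamma(\rho),\quad\rho\psi(\rho)\le\Gamma(\rho),\quad\int_{B_\rho(0)}\psi(|x|)\,dx\le C\rho^d\psi(\rho).\tag{2.1}$$

The last bound follows from $\psi(\rho/a)\le a^{(d+1)/2}\psi(\rho)$.

Let $G$ be the solution operator of $\mathcal L$ with zero boundary values, and let $g_y(x)=g_x(y)\ge0$ be the Green function, so that $G\xi(y)=\int_\Omega g_y\xi\,dx$. We use the known bounds

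$$g_y(x)\le C\,\Gamma(|x-y|)\quad(x,y\in\Omega),\qquad g_y(x)\ge c_0\Gamma(|x-y|)-C\quad(x\in\Omega,\ y\in D),\tag{2.2}$$

$$|g_y(x)-g_{y'}(x)|\le C|x-y|^{2-d}\qquad(x,y,y'\in\Omega,\ |y-y'|<\tfrac12|x-y|).\tag{2.3}$$

See [11, 14], and [17, Theorem 4.1] for the planar upper bounds. For $d=3$, (2.3) follows from (2.2). In particular $\|g_y\|\le C$, and $G$ maps $L^2(\Omega)$ boundedly into the bounded continuous functions on $\Omega$.

We also use Caccioppoli's inequality and the local bound [10, Theorems 8.17 and 8.25]

$$|w(x)|\le C\rho^{-d/2}\|w\|_{L^2(\Omega\cap B_\rho(x))},\tag{2.4}$$

valid when $\mathcal Lw=0$ in $\Omega\cap B_\rho(x)$ and $w=0$ on $\partial\Omega\cap B_\rho(x)$.

### 2.3. First-Order Optimality Conditions

The reduced functional is continuous and strongly convex on $L^2(\Omega)$, so (1.1)–(1.2) has a unique solution. Put

$$\Phi(z):=\min\{\gamma_+,\max\{\gamma_-,-z/\beta\}\}.$$

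This is the $L^2$ projection of $-z/\beta$ onto the admissible controls. The solution is therefore characterized by

$$\bar p_\nu=G(f+\bar\gamma_\nu),\qquad\bar z=\int_D(\bar p_\nu-p_d)(y)\,g_y\,d\nu(y),\qquad\bar\gamma_\nu=\Phi(\bar z).\tag{2.5}$$

### 2.4. Regularities

The relevant condition on the permeability is

$$\|g_y-g_{y'}\|_{L^2(\Omega\setminus B_\rho(y))}\le C\,|y-y'|\,\Gamma(\rho)^{1/2}\qquad\forall\,y,y'\in D,\ \ \rho\ge2|y-y'|>0.\tag{G}$$

**Definition 2.1.** A measurable function $k\ge0$ on $\Omega$ is a *profile* with center $y\in D$ and scale $s>0$ if

- (P1) $\|k\|_{L^2(\Omega\cap B_{ts}(y))}\le C_t\,s^{2-d/2}$ for every $t\ge4$;
- (P2) $\|k\|_{L^2(\Omega\setminus B_\rho(y))}\le Cs\,\Gamma(\rho)^{1/2}$ for $\rho\ge4s$;
- (P3) $k(x)\le Cs\,\psi(|x-y|)$ for $|x-y|\ge4s$.

In a family of profiles, all members share the constants $C$ and $C_t$.

**Lemma 2.1.** Assume (G). For distinct $y,y'\in D$, the function $|g_y-g_{y'}|$ is a profile with center $y$ and scale $s=|y-y'|$. Moreover,

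$$\|g_y-g_{y'}\|_{L^1(\Omega)}\le Cs,\qquad\|g_y-g_{y'}\|\le Cs\,\Gamma(s)^{1/2}.\tag{2.6}$$

Consequently, for admissible data, $\bar p_\nu-p_d$ is bounded and Lipschitz on $D$, uniformly in $\nu$.

*Proof.* Let $v=g_y-g_{y'}$. Property (P2) is contained in (G). If $\rho=|x-y|\ge4s$, then $B_{\rho/2}(x)$ is disjoint from $B_{\rho/2}(y)$, which contains both poles. Hence (2.4) and (G) give (P3).

For $d=3$, (P1) follows by integrating the square of the upper bound in (2.2). Let $d=2$. If $(2t+1)s\ge4\rho_0$, then $\|v\|\le C\le C_ts$. Otherwise, take $x\in B_{ts}(y)\setminus\{y,y'\}$. Join $y$ to $y'$ by a circular arc centered at $x$ and a radial segment. This path lies in $B_{(2t+1)s}(y)\subset\Omega$. Applying (2.3) along it, in steps comparable to the distance from $x$, gives

$$|v(x)|\le C\Big(1+\Big|\log\frac{|x-y|}{|x-y'|}\Big|\Big).$$

Now (P1) follows by scaling.

The first bound in (2.6) follows from (P1), (P3) and the integrability of $\psi$. The second follows from (P1), (P2) and (2.1). Finally, $|\bar p_\nu(y)-\bar p_\nu(y')|\le\|f+\bar\gamma_\nu\|_{L^\infty}\|v\|_{L^1}$. ∎

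A convenient sufficient condition for (G) is the interior Lipschitz estimate

$$\|\nabla w\|_{L^\infty(B_{\rho/2}(y))}\le C\rho^{-1}\operatorname*{osc}_{B_\rho(y)}w\tag{L}$$

for all solutions of $\mathcal Lw=0$ in $B_\rho(y)$, where $\rho\le\rho_0$ and $\operatorname{dist}(y,D)\le2\rho_0$.

**Lemma 2.2.** Condition (L) implies (G), and

$$|\nabla g_y(x)|\le C|x-y|^{1-d}\qquad\text{for }y\in D\text{ and a.e. }x\in B_{2\rho_0}(y).\tag{2.7}$$

*Proof.* Let $x\in\Omega$ and $\operatorname{dist}(y,D)\le2\rho_0$. The radius $\rho=\min\{|x-y|/2,\rho_0\}$ is comparable to $|x-y|$. By (2.3) and (L), $|\nabla g_x|\le C|x-y|^{1-d}$ on $B_{\rho/2}(y)$. Exchanging the names of the variables gives (2.7). We also obtain

$$|g_y(x)-g_{y'}(x)|\le C|y-y'|\,|x-y|^{1-d}\qquad\text{if }|y-y'|<\tfrac12|x-y|.$$

Indeed, use the gradient bound when $|y-y'|<\rho/2$, and (2.3) otherwise. Squaring and integrating in $x$ proves (G). ∎

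**Remark 2.1.** Estimate (L) is known in the following cases:

- $\mathbf K$ is Hölder continuous [10, Theorem 8.32]. This includes the assumption $\mathbf K\in H^2$ of [12].
- $\mathbf K=\kappa(x_d)\mathbf I$ with $\kappa$ merely measurable [7, 8]. The observations may then cross any number of layers.
- $\mathbf K=\mathbf A(x/\varepsilon)$ with $\mathbf A$ periodic and Hölder continuous. The constant is independent of $\varepsilon$ [1].

### 2.5. Discrete Problem

Let $d=2$, let $\Omega$ be a polygon, and let $\mathcal T_h$ be a shape-regular partition into convex cells of diameter at most $h$. Let $Q_h$ denote cellwise averaging. Let $G_h$ be the solution operator of the symmetric interior penalty method with $\mathbb Q_1$ elements. We use only that $G_h$ is linear, takes cellwise continuous values, and satisfies

$$\|(G-G_h)\xi\|_{L^\infty(\Omega)}\le Ch\|\xi\|\qquad\forall\,\xi\in L^2(\Omega).\tag{2.8}$$

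This holds on quasi-uniform meshes under $H^2$ elliptic regularity, by the $L^2$ error estimate and an inverse inequality; see the proof of [12, Lemma 3.3] with $\alpha=1$.

Let $\nu_h\in\mathcal M$ give no mass to the cell boundaries. The discrete solution $(\bar p_h,\bar\gamma_h)$ minimizes (1.1) with $\nu_h$ in place of $\nu$, subject to $p=G_h(f+\gamma)$ and

$$\gamma\in\mathcal A_h:=\{\eta\text{ cellwise constant}:\ Q_h\gamma_-\le\eta\le Q_h\gamma_+\}.$$

## 3. Stability Analysis

We first hold the mismatch fixed and move the measure. The change in the adjoint state is then bounded by a superposition of profiles and a regular remainder. Where the potential of the observations is small, we estimate this superposition in $L^2$. Where it is large, both controls lie on the same bound, except on a small set. A convexity argument then accounts for the change in the mismatch.

### 3.1. Potential Estimates

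The first lemma excludes cancellation between mismatches of opposite sign. It relies on the boundedness of $\rho\Gamma(\rho)$ near zero, which is where $d\le3$ is essential.

**Lemma 3.1.** Let $\nu\in\mathcal M$, let $r$ be Lipschitz on $D$ with constant $L$, and let $z=\int r(y)g_y\,d\nu(y)$. Then, for a.e. $x\in\Omega$,

$$|z(x)|\ge c_0\int\Gamma(|x-y|)\,|r(y)|\,d\nu(y)-C\big(L+\|r\|_{L^\infty(D)}\big).$$

*Proof.* Extend $r$ to $\mathbb R^d$ with the same Lipschitz constant. Replacing $r$ by $-r$ if necessary, assume $r(x)\ge0$. Then $r^-(y):=\max\{-r(y),0\}\le L|x-y|$, so $g_y(x)r^-(y)\le CL$ by (2.2). Hence

$$z(x)=\int g_y(x)|r|\,d\nu-2\int g_y(x)r^-\,d\nu\ge\int g_y(x)|r|\,d\nu-CL.$$

The lower bound in (2.2) completes the proof. ∎

Now let $(X,\sigma)$ be a finite measure space, and let $(k_\omega)_{\omega\in X}$ be a jointly measurable family of profiles with measurable centers $y_\omega$ and scales $s_\omega$. Define

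$$U(x):=\int_X\Gamma(|x-y_\omega|)\,d\sigma,\qquad J:=\int_Xs_\omega^2\,d\sigma.$$

For $t\ge4$, write $\int_Xk_\omega(x)\,d\sigma=N_t(x)+F_t(x)$. Here $N_t(x)$ is the integral over those $\omega$ with $|x-y_\omega|<ts_\omega$, and $F_t(x)$ is the rest.

**Lemma 3.2.** For $t\ge4$ and $\lambda>0$,

$$\|N_t\|_{L^1(\Omega)}\le C_tJ,\qquad F_t\le Ct^{-1}U,\qquad\int_{\Omega\cap\{U\le\lambda\}}F_t^2\,dx\le C\lambda J.\tag{3.1}$$

*Proof.* The first bound follows from (P1) and the Cauchy–Schwarz inequality. The second follows from (P3) and $\rho\psi(\rho)\le\Gamma(\rho)$.

For the third it suffices to take $t=4$. Let $\hat k_\omega$ equal $k_\omega/s_\omega$ outside $B_{4s_\omega}(y_\omega)$ and zero inside. Since $\Gamma$ decreases,

$$\hat k_\omega(x)\le C\psi(|x-y_\omega|),\qquad\|\hat k_\omega\|_{L^2(\Omega\setminus B_\rho(y_\omega))}\le C\,\Gamma(\rho)^{1/2}\quad\text{for all }\rho>0.\tag{3.2}$$

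Assume that $S=\Omega\cap\{U\le\lambda\}$ is nonempty, and put

$$H(\omega,\tilde\omega):=\int_S\hat k_\omega\hat k_{\tilde\omega}\,dx.$$

Fix $\omega$, write $y=y_\omega$, and choose a point $y^*\in\overline S$ nearest to $y$. By Fatou's lemma, $U(y^*)\le\lambda$. For $\tilde y=y_{\tilde\omega}$ set

$$a=|y-y^*|,\qquad\ell=|y-\tilde y|,\qquad b=\max\{a,2\ell\}.$$

We claim that $H(\omega,\tilde\omega)\le C\Gamma(b)$, and we may assume $b>0$.

Outside $B_b(y)$ we have $|x-\tilde y|\ge b/2$. By (3.2) and the Cauchy–Schwarz inequality, this region contributes at most $C\Gamma(b)$. The set $S\cap B_b(y)$ is empty unless $b=2\ell$. In that case each of its points lies within $3\ell$ of both centers, and at least $\ell/2$ from one of them. By (3.2) and (2.1), its contribution is at most

$$C\psi(\ell/2)\int_{B_{3\ell}(0)}\psi(|x|)\,dx\le C\ell^d\psi(\ell)^2=C\Gamma(\ell)\le C\Gamma(b).$$

This proves the claim.

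Since $|y^*-\tilde y|\le a+\ell\le\frac32b$, we have $\Gamma(b)\le\frac32\Gamma(|y^*-\tilde y|)$. Therefore

$$\int_XH(\omega,\tilde\omega)\,d\sigma(\tilde\omega)\le C\,U(y^*)\le C\lambda\qquad\text{for every }\omega .$$

We finish with Schur's test. By the symmetry of $H$ and $2s_\omega s_{\tilde\omega}\le s_\omega^2+s_{\tilde\omega}^2$,

$$\int_SF_4^2\,dx=\iint s_\omega s_{\tilde\omega}H\,d\sigma\,d\sigma\le\iint s_\omega^2H\,d\sigma\,d\sigma\le C\lambda J.\qquad∎$$

**Lemma 3.3.** Let $z,z',R\in L^2(\Omega)$ with $R\ge0$, and suppose that, for some $C_0\geq 0$,

$$|z|\ge c_0U-C_0,\qquad|z-z'|\le\int_Xk_\omega\,d\sigma+R\qquad\text{a.e. in }\Omega.$$

Then $\|\Phi(z)-\Phi(z')\|\le C(J^{1/2}+\|R\|)$, where $C$ also depends on $C_0$.

*Proof.* Let $b_0=\beta\max_\pm\|\gamma_\pm\|_{L^\infty}$. By (3.1), we can fix $t$ so that $F_t\le c_0U/2$. Set

$$\lambda=2(C_0+b_0+2)/c_0,\qquad Z=\{N_t>1\}\cup\{R>1\}.$$

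We split $\Omega$ into three sets.

On $Z$ we have $|\Phi(z)-\Phi(z')|\le2b_0/\beta$, and Chebyshev's inequality gives $|Z|\le CJ+\|R\|^2$.

On $\{U>\lambda\}\setminus Z$,

$$|z|-|z-z'|\ge\tfrac12c_0U-C_0-2>b_0.$$

Thus $z$ and $z'$ have the same sign and both exceed $b_0$ in modulus. Hence $\Phi(z)=\Phi(z')$.

On $\{U\le\lambda\}\setminus Z$ we have $N_t^2\le N_t$, so

$$\beta^2|\Phi(z)-\Phi(z')|^2\le3(F_t^2+N_t+R^2).$$

By (3.1), the integral of the right-hand side over this set is at most $C(J+\|R\|^2)$. ∎

The next lemma accounts for the change in the mismatch.

**Lemma 3.4.** Let $\mathcal H$ be a Hilbert space, $A:L^2(\Omega)\to\mathcal H$ bounded and linear, and $v\in\mathcal H$. Let $\gamma^*$ minimize $\frac12\|A\gamma-v\|_{\mathcal H}^2+\frac\beta2\|\gamma\|^2$ over a nonempty closed convex set $\mathcal A$. For $r\in\mathcal H$, let $\tilde\gamma$ be the projection of $-A^*r/\beta$ onto $\mathcal A$. Then

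$$2\sqrt\beta\,\|\gamma^*-\tilde\gamma\|\le\|A\tilde\gamma-v-r\|_{\mathcal H}.$$

*Proof.* The two variational inequalities give

$$\big(\beta\gamma^*+A^*(A\gamma^*-v),\tilde\gamma-\gamma^*\big)\ge0,\qquad\big(\beta\tilde\gamma+A^*r,\gamma^*-\tilde\gamma\big)\ge0.$$

Add them, and put $u=A(\tilde\gamma-\gamma^*)$ and $\zeta=A\tilde\gamma-v-r$. Then

$$\beta\|\gamma^*-\tilde\gamma\|^2\le(\zeta-u,u)_{\mathcal H}\le\tfrac14\|\zeta\|_{\mathcal H}^2.\qquad∎$$

### 3.2. Stability Estimates

For $1\le q\le2$ define $\Theta_q(0)=0$ and

$$\Theta_q(W):=\begin{cases}W\big(\log(3+1/W)\big)^{1/q-1/2},&d=2,\\ W^{3q/(2q+2)},&d=3.\end{cases}$$

In both dimensions $\Theta_2(W)=W$.

**Theorem 3.1.** Assume (G), let the data be admissible, and let $1\le q\le2$. For all $\nu,\nu'\in\mathcal M$ of equal mass,

$$\|\bar\gamma_\nu-\bar\gamma_{\nu'}\|+\|\bar p_\nu-\bar p_{\nu'}\|_{L^\infty(\Omega)}\le C\,\Theta_q\big(W_q(\nu,\nu')\big).$$

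*Proof.* Let $W=W_q(\nu,\nu')>0$, let $\pi$ be an optimal plan, and write $s=|y-y'|$. By Lemma 2.1, $r=\bar p_\nu-p_d$ is bounded and Lipschitz, uniformly in $\nu$. Set

$$z=\int r(y)g_y\,d\nu(y),\qquad z'=\int r(y)g_y\,d\nu'(y).$$

Then $\bar\gamma_\nu=\Phi(z)$, and

$$z-z'=\int r(y)(g_y-g_{y'})\,d\pi+\int\big(r(y)-r(y')\big)g_{y'}\,d\pi.$$

For $\tau>0$, we apply Lemma 3.3 with

$$X=\{0<s\le\tau\},\qquad d\sigma=|r(y)|\,d\pi,\qquad k_{(y,y')}=|g_y-g_{y'}|,$$

$$R=C\int_{\{s>\tau\}}|g_y-g_{y'}|\,d\pi+C\int s\,g_{y'}\,d\pi.$$

The functions $k_{(y,y')}$ are profiles by Lemma 2.1. Since $U\le\int\Gamma(|\cdot-y|)|r|\,d\nu$, Lemma 3.1 supplies the lower bound on $|z|$. By (2.6), Minkowski's inequality and $\int s\,d\pi\le W$,

$$J\le C\tau^{2-q}W^q,\qquad\|R\|\le C\,\Gamma(\tau)^{1/2}\tau^{1-q}W^q+CW.$$

Choose $\tau$ so that $\tau^q=W^q\Gamma(\tau)$. Then

$$\|\Phi(z)-\Phi(z')\|\le CW\,\Gamma(\tau)^{1/q-1/2}+CW\le C\,\Theta_q(W).\tag{3.3}$$

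The last step uses $W\le\operatorname{diam}\Omega$, together with $\tau\ge W$ if $d=2$ and $\tau=W^{q/(q+1)}$ if $d=3$.

Finally, apply Lemma 3.4 with $\mathcal H=L^2(\nu')$, $A=G$, $v=p_d-Gf$, and the set of admissible controls. Here $A^*r=z'$, $\tilde\gamma=\Phi(z')$ and $\gamma^*=\bar\gamma_{\nu'}$. Moreover $A\tilde\gamma-v-r=G(\tilde\gamma-\bar\gamma_\nu)$. Since $G:L^2\to L^\infty$ is bounded,

$$\|\bar\gamma_{\nu'}-\tilde\gamma\|\le C\|\tilde\gamma-\bar\gamma_\nu\|.$$

Together with (3.3), this proves the control estimate. Applying $G$ gives the state estimate. ∎

For example, collapsing a tube of radius $\epsilon$ in $D$ onto its axis, with the mass preserved, changes the control by at most $C\epsilon$. The constant does not depend on the shape of the tube or on the other observations present.

For the converse we use the *test data*

$$\beta=1,\qquad f=0,\qquad\gamma_\pm=\pm1,\qquad p_d\equiv P:=1+\|G1\|_{L^\infty(\Omega)}.\tag{3.4}$$

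The next lemma does not assume (G).

**Lemma 3.5.** There are $\varepsilon,c>0$ with the following property. Let $y,y'\in D$, $0<2|y-y'|\le\rho\le\rho_0$ and $m=\varepsilon/\Gamma(\rho)$. Then $m\le1$ and, for the data (3.4),

$$\|\bar\gamma_{m\delta_y}-\bar\gamma_{m\delta_{y'}}\|\ge c\,m\,\|g_y-g_{y'}\|_{L^2(\Omega\setminus B_\rho(y))}.$$

*Proof.* Every admissible state satisfies $|p|\le P-1$. By (2.5),

$$\bar\gamma_{m\delta_y}=\min\{1,ag_y\},\qquad\bar\gamma_{m\delta_{y'}}=\min\{1,a'g_{y'}\},\qquad a,a'\in[m,2Pm].$$

On $\Omega_\rho:=\Omega\setminus B_\rho(y)$, both Green functions are at most $C\Gamma(\rho)$. For small $\varepsilon$ we therefore have $m\le1$, and the difference of the controls equals $w:=ag_y-a'g_{y'}$ on $\Omega_\rho$.

Take $\phi\in C_c^\infty(B_{3\rho_0}(y))$ with $\phi=1$ on $B_{2\rho_0}(y)$ and $|\nabla\phi|\le C$. Since $\mathcal Lw=a\delta_y-a'\delta_{y'}$,

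$$|a-a'|=\Big|\int_\Omega\mathbf K\nabla w\cdot\nabla\phi\,dx\Big|\le C\|w\|_{L^2(\Omega_\rho)},$$

by Caccioppoli's inequality on the annulus $\rho_0<|x-y|<4\rho_0$. From $a(g_y-g_{y'})=w+(a'-a)g_{y'}$ we obtain

$$a\,\|g_y-g_{y'}\|_{L^2(\Omega_\rho)}\le C\,\|ag_y-a'g_{y'}\|_{L^2(\Omega_\rho)}.\tag{3.5}$$

This inequality holds for arbitrary $a,a'>0$. Since here $a\ge m$, the lemma follows. ∎

**Theorem 3.2.** For a measurable, symmetric, uniformly elliptic $\mathbf K$ and $d\in\{2,3\}$, the following are equivalent.

1. Condition (G) holds.
2. For each choice of admissible data there is $C$ such that (1.3) holds for all $\nu,\nu'\in\mathcal M$ of equal mass.
3. For the data (3.4) there is $C$ such that (1.3) holds for all $\nu=m\delta_y$, $\nu'=m\delta_{y'}$ with $0<m\le1$ and $y,y'\in D$.

*Proof.* Theorem 3.1 shows that 1 implies 2, and 3 is a special case of 2. Assume 3, and let $s=|y-y'|$ and $0<2s\le\rho\le\rho_0$. Since $W_2(m\delta_y,m\delta_{y'})=m^{1/2}s$, Lemma 3.5 gives

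$$\|g_y-g_{y'}\|_{L^2(\Omega\setminus B_\rho(y))}\le Cm^{-1/2}s\le Cs\,\Gamma(\rho)^{1/2}.$$

It remains to treat $\rho_0<\rho\le\operatorname{diam}\Omega$, where $\Gamma(\rho)\ge c$. If $2s\le\rho_0$, use the estimate at radius $\rho_0$. Otherwise, use $\|g_y-g_{y'}\|\le C\le Cs$. ∎

### 3.3. Error Estimates

**Theorem 3.3.** In the planar setting of Section 2.5, assume (L) and (2.8). Let the data be admissible, with $\gamma_\pm\in H^1(\Omega)$. For every $\nu\in\mathcal M$ with the same mass as $\nu_h$,

$$\|\bar\gamma_\nu-\bar\gamma_h\|+\|\bar p_\nu-\bar p_h\|_{L^\infty(\Omega)}\le C\big(h+W_2(\nu,\nu_h)\big).$$

*Proof.* By Lemma 2.2 and Theorem 3.1, we may assume $\nu=\nu_h$. By (2.8), it suffices to estimate the controls. They are uniformly bounded, so we may also assume $h\le\rho_0/2$. Let $r=\bar p_\nu-p_d$ and $z=\int r(y)g_y\,d\nu(y)$.

Let $y\in D$. The potential form of Poincaré's inequality on a convex cell [10, Lemma 7.16] and (2.7) give, for a.e. $x\in B_{\rho_0}(y)$,

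$$|g_y-Q_hg_y|(x)\le C\int_{B_h(x)}\frac{dx'}{|x-x'|\,|x'-y|}\le C\log\Big(1+\frac h{|x-y|}\Big)=:k_y(x).$$

The function $k_y$ is a profile with center $y$ and scale $h$. Indeed, (P1) follows by scaling, and (P2) and (P3) follow from $k_y\le Ch/|x-y|$. Outside $B_{\rho_0}(y)$, the cellwise Poincaré inequality and Caccioppoli's inequality give

$$\|g_y-Q_hg_y\|_{L^2(\Omega\setminus B_{\rho_0}(y))}\le Ch\|\nabla g_y\|_{L^2(\Omega\setminus B_{\rho_0/2}(y))}\le Ch.$$

Thus $|z-Q_hz|\le\int k_y|r|\,d\nu+R$ with $\|R\|\le Ch$. Lemmas 3.1 and 3.3 yield

$$\|\bar\gamma_\nu-\Phi(Q_hz)\|\le Ch.\tag{3.6}$$

Let $A=G_h:L^2(\Omega)\to L^2(\nu)$ and $z_h=A^*r$. Since $(z_h-z,\xi)=\int r\,(G_h-G)\xi\,d\nu$, estimate (2.8) gives $\|z_h-z\|\le Ch$. The projection of $-z_h/\beta$ onto $\mathcal A_h$ is

$$\tilde\gamma=\min\{Q_h\gamma_+,\max\{Q_h\gamma_-,-Q_hz_h/\beta\}\}.$$

From $\|\gamma_\pm-Q_h\gamma_\pm\|\le Ch$ and (3.6), we get $\|\tilde\gamma-\bar\gamma_\nu\|\le Ch$. Lemma 3.4 with $v=p_d-G_hf$ now gives

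$$2\sqrt\beta\,\|\bar\gamma_h-\tilde\gamma\|\le\|G_h(f+\tilde\gamma)-G(f+\bar\gamma_\nu)\|_{L^\infty(\Omega)}\le Ch.\qquad∎$$

**Remark 3.1.** Suppose that $D$ contains the $h$-neighborhood of $\operatorname{supp}\nu$. Assign each edge and vertex to one adjacent cell, and let $\nu_h=\sum_T\nu(T)\delta_{x_T}$, where $x_T$ is the centroid of $T$. Then $W_2(\nu,\nu_h)\le h$. One observation point per cell therefore gives an $O(h)$ error, even when $\nu$ is concentrated on mesh edges or vertices.

## 4. Analytical Examples

In Examples 1–3, $D$ has nonempty interior.

### 4.1. Example 1. Sharpness of the moduli

Let $\mathbf K=\mathbf I$, and let $E$ be the fundamental solution of $-\Delta$. Write $g_y=E(\cdot-y)-H_y$ with $H_y$ harmonic, and let $s=|y-y'|$. The maximum principle gives $|H_y-H_{y'}|\le Cs$.

On the cone $(x-y)\cdot(y-y')\ge\frac12s|x-y|$ we have $|x-y'|\ge|x-y|+s/2$. Hence $E(x-y)-E(x-y')\ge cs|x-y|^{1-d}$ on the part of the cone where $|x-y|\ge2s$. Integrating gives, for small $s$,

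$$\|g_y-g_{y'}\|_{L^2(\Omega\setminus B_{2s}(y))}\ge cs\,\Gamma(s)^{1/2}.\tag{4.1}$$

Take the data (3.4), $m=\varepsilon/\Gamma(2s)$, $\nu=m\delta_y$ and $\nu'=m\delta_{y'}$. Then $W_q(\nu,\nu')$ is comparable to $s\Gamma(s)^{-1/q}$. By Lemma 3.5 and (4.1),

$$\|\bar\gamma_\nu-\bar\gamma_{\nu'}\|\ge cs\,\Gamma(s)^{-1/2}\ge c\,\Theta_q\big(W_q(\nu,\nu')\big).$$

Thus Theorem 3.1 is sharp for every $q\in[1,2]$ in both dimensions. In particular, $q=2$ is the smallest exponent that gives a Lipschitz estimate.

### 4.2. Example 2. A one-sided constraint

Keep $\mathbf K=\mathbf I$ and (3.4), but set $\gamma_+=\infty$. For $\nu=\delta_y$, the unconstrained minimizer is $ag_y$ with $a=P/(1+\|g_y\|^2)\ge c$. It is nonnegative and hence feasible. By (3.5) and (4.1),

$$\|\bar\gamma_{\delta_y}-\bar\gamma_{\delta_{y'}}\|\ge cs\,\Gamma(s)^{1/2}$$

for small $s$, whereas $W_q(\delta_y,\delta_{y'})=s$ for every $q$. No Wasserstein distance gives a Lipschitz estimate in this case.

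### 4.3. Example 3. A checkerboard medium

Let $d=2$, with the origin interior to $D$. Let $\mathbf K=\kappa_1\mathbf I$ in the first and third quadrants and $\mathbf K=\kappa_2\mathbf I$ in the others, where $\kappa_2<\kappa_1$. By Kellogg [13], there is a nonzero weak solution of $\mathcal Lw=0$ that is homogeneous of degree

$$\alpha=\tfrac4\pi\arctan\sqrt{\kappa_2/\kappa_1}<1.$$

Let $\phi$ be the cutoff from Lemma 3.5, centered at the origin. Representing $\phi w$ by the Green function gives, for small $|y|$,

$$w(y)=\int_\Omega(w\nabla g_y-g_y\nabla w)\cdot\mathbf K\nabla\phi\,dx.$$

If (G) held, Caccioppoli's inequality would give $|w(y)-w(0)|\le C|y|$, which is false. By Theorem 3.2, (1.3) fails for this medium at every contrast $\kappa_1/\kappa_2>1$. It holds for every layered medium by Remark 2.1.

### 4.4. Example 4. An explicit constant in the whole space

For the Laplacian and nonnegative measures, the analogue of (3.3) holds in every dimension $d\ge3$ with an explicit constant.

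**Theorem 4.1.** Let $\nu,\nu'$ be compactly supported nonnegative measures of equal finite mass on $\mathbb R^d$, $d\ge3$. For every $\lambda>0$,

$$\big\|\min\{E*\nu,\lambda\}-\min\{E*\nu',\lambda\}\big\|_{L^2(\mathbb R^d)}\le\sqrt\lambda\;W_2(\nu,\nu').$$

*Proof.* Approximate an optimal plan by finitely supported plans. The potentials of the marginals converge in $L^1_{\rm loc}$. By Fatou's lemma, it therefore suffices to treat $\pi=\sum_jm_j\delta_{(y_j,\,y_j+v_j)}$, with $(\sum_jm_j|v_j|^2)^{1/2}$ in place of $W_2$.

As in [15], we interpolate by $u_t=\sum_jm_jE(\cdot-y_j-tv_j)$. For a.e. $x$, the function $t\mapsto u_t(x)$ is smooth. By Minkowski's inequality, it is enough to show that

$$\|\partial_tu_t\|^2_{L^2(\{u_t<\lambda\})}\le\lambda\sum_jm_j|v_j|^2.$$

Fix $t$, and put $u=u_t$ and $\mu=-\Delta u$. For $\xi\in C_c^\infty(\{u<\lambda\})$ and $w=E*\xi$,

$$\int\xi\,\partial_tu_t\,dx=\sum_jm_j\,v_j\cdot\nabla w(y_j+tv_j).$$

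By duality and the Cauchy–Schwarz inequality, it remains to prove $\int|\nabla w|^2d\mu\le\lambda\int\xi^2dx$.

The function $\hat u=\min\{u,\lambda\}$ is positive, Lipschitz and superharmonic. Let $\hat\mu=-\Delta\hat u$. The difference $u-\hat u\ge0$ is supported in the compact set $\{u\ge\lambda\}$. Near that set $w$ is harmonic, so $|\nabla w|^2$ is subharmonic. Hence

$$\int|\nabla w|^2\,d(\mu-\hat\mu)=-\int(u-\hat u)\,\Delta|\nabla w|^2\,dx\le0.$$

For $\varphi\in C_c^\infty(\mathbb R^d)$, Picone's inequality gives

$$\frac1\lambda\int\varphi^2\,d\hat\mu\le\int\nabla\hat u\cdot\nabla\frac{\varphi^2}{\hat u}\,dx\le\int|\nabla\varphi|^2\,dx.$$

Apply this to cutoffs of $\partial_iw$, which decays like $|x|^{1-d}$, and sum over $i$. We obtain

$$\int|\nabla w|^2\,d\hat\mu\le\lambda\int|\nabla^2w|^2\,dx=\lambda\int\xi^2\,dx.\qquad∎$$

## 5. Conclusions

With bounded data, two-sided control bounds and a Lipschitz desired state, the optimal control is Lipschitz in the tracking measure with respect to $W_2$ whenever (G) holds. This condition is also necessary if the estimate is required for all such data, and a single well of variable weight detects its failure. The proof combines saturation of the control where the observation potential is large with a Schur test where it is small.

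The constants depend on $\beta$, on the permeability contrast and on the distance from $D$ to the boundary, and we have not optimized these dependencies. The Lipschitz assumption on $p_d$ excludes touching observation sets with conflicting targets. The discrete estimate is proved only for $d=2$. A three-dimensional version would require a replacement for (2.8), such as profile bounds for the error in the discrete Green function.

## References

1. M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math. 40 (1987).
2. N. Behringer, D. Meidner and B. Vexler, *Finite element error estimates for optimal control problems with pointwise tracking*, arXiv:1802.02918.
3. L. Boccardo and T. Gallouët, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal. 87 (1989).
4. S. C. Brenner, S. Jeong, L.-Y. Sung and Z. Tan, *$C^0$ interior penalty methods for an elliptic distributed optimal control problem with general tracking and pointwise state constraints*, Comput. Math. Appl. 155 (2024).
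5. C. Brett, A. Dedner and C. Elliott, *Optimal control of elliptic PDEs at points*, arXiv:1411.4941.
6. C. Brett, A. Dedner and C. Elliott, *Optimal control of elliptic PDEs on surfaces of codimension 1*, arXiv:1411.4974.
7. M. Chipot, D. Kinderlehrer and G. Vergara Caffarelli, *Smoothness of linear laminates*, Arch. Ration. Mech. Anal. 96 (1986).
8. H. Dong, *Gradient estimates for parabolic and elliptic systems from linear laminates*, Arch. Ration. Mech. Anal. 205 (2012).
9. S. Eckstein, A. Iske and M. Trabs, *Dimensionality reduction and Wasserstein stability for kernel regression*, arXiv:2203.09347.
10. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
11. M. Grüter and K.-O. Widman, *The Green function for uniformly elliptic equations*, Manuscripta Math. 37 (1982).
12. S. Jeong and S. Lee, *A monolithic discontinuous Galerkin framework for Darcy optimal control with Radon-measure tracking and pointwise control constraints*, arXiv:2609.30707.
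13. R. B. Kellogg, *On the Poisson equation with intersecting interfaces*, Applicable Anal. 4 (1974/75).
14. W. Littman, G. Stampacchia and H. F. Weinberger, *Regular points for elliptic equations with discontinuous coefficients*, Ann. Scuola Norm. Sup. Pisa 17 (1963).
15. G. Loeper, *Uniqueness of the solution to the Vlasov–Poisson system with bounded density*, J. Math. Pures Appl. 86 (2006).
16. V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.
17. J. L. Taylor, S. Kim and R. M. Brown, *The Green function for elliptic systems in two dimensions*, arXiv:1205.1089.
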